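# EVERY WIDE TRANSFORMER HAS A NEAR-IDENTICAL TWIN THAT FORGES ITS ACTIVATION INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation interventions can leave a component ranking undetermined when the rival decomposition is allowed to leave the architecture. That ambiguity disappears if one requires actual weights, logs each component's write, or probes directions that cover the reported contrast. We show that at finite precision these three safeguards together do not identify the ranking. Take any transformer with bounded spectral norms, and any shallow circuit that assigns outcomes to ablation and interchange experiments on its middle blocks. Once the width exceeds a polynomial in the circuit size, prompt length and inverse tolerance, a second transformer of the same architecture returns the assigned outcomes on all prompts at once. On natural inputs, and on experiments with no assigned outcome, all its activations match the original's in mean square. The edit has rank and norm independent of the width, so it nearly preserves both loss and weight decay. We also find the precision at which identification returns. At width $d$, every interchange ranking is compatible with natural activations measured to precision $O(d^{-1/2})$. For networks with well-conditioned activations, precision $o(d^{-1/2})$ determines the interchange outcomes.

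## 1 Introduction

Circuit analyses rank heads and MLPs by overwriting their outputs and measuring the response (Wang et al., 2023). Anonymous (2026) showed that a finite family of such probes need not determine the ranking on a held-out contrast. Their witness adds two canceling linear paths to the network. At head granularity it is not a transformer, write logs expose it, and it vanishes once the probes span the contrast. They give no lower bound against arbitrary intervention families. In the other direction, Konda (2026) proved that the exact function of a generic LLaMA-style decoder on soft tokens determines its heads and neurons.

These results suggest that the architecture and sufficient evidence settle the matter. We ask: *if two transformers of the same architecture agree, to a small tolerance, on their internal activations and on every other intervention, must they agree on the intervention being reported?* At large width they need not, and the disagreement can be programmed.

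**Contributions.**

1. **Intervention outcomes can be prescribed within the architecture** (Thm. 1). This holds for every bounded setting of the original weights. It covers zero ablation, mean ablation and interchange, at any number of sites and positions in the middle blocks.
2. **Any ranking can be installed on all prompts** (Cor. 1). Random, secret and adaptive probes all return the installed ranking.
3. **Neither coverage nor the training objective removes the ambiguity** (Cors. 2 and 3). The evidence may include all experiments distinguishable from the two being compared.
4. **The precision needed for identification is of order $d^{-1/2}$** (Thm. 2). Two value channels per head suffice to forge a ranking (Prop. 1), and a matching converse holds under a spectral form of coverage.

## 2 Setup

A transformer has $L$ sequential pre-norm blocks and residual width $d$. Each block has $H$ heads of dimension at least $d/H$ and an MLP with $m\ge d$ neurons. We use units in which activation vectors have norm of order one. Each sublayer reads
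$$\bar h=h/\rho(h),\qquad \rho(h)=(\|h\|^2+\nu)^{1/2},\qquad \nu>0.$$
At position $t$, a head and an MLP respectively write
$$W_O\sum_{s\le t}\alpha_{ts}W_V\bar h_s,\qquad W_{\rm out}\,m^{-1/2}\sigma(m^{1/2}W_{\rm in}\bar h_t).$$
Here $\alpha_{t\cdot}=\operatorname{softmax}_{s\le t}\langle W_Q\bar h_t,W_K\bar h_s\rangle$ and $\sigma$ is GELU or SiLU. The input is a token embedding plus a learned position embedding. The logits are $W_U\bar h$, with $W_U$ untied. Any matrix may have a bias, treated as a column acting on a constant input $1$. GPT-2 takes this form once its LayerNorms are folded into the weights.

A network is *$B$-bounded* if every weight matrix has operator norm at most $B$ and every embedding vector has norm at most $B$. This is the scaling under which wide networks learn features (Yang et al., 2023).

**Notation.** Prompts are strings of length $T$ over $V$ tokens. We write $\operatorname{poly}(\cdot)$ for polynomials depending only on $B,L,H,\nu$, and $C$ for constants that may also depend on $T$. Neither depends on the width. The reported measurement $\Psi$ is a unit-norm linear functional of the final-token logits, so $\Psi=\langle u,\bar h\rangle+u_0$. We assume $u\neq0$.

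Fix $n$ *audited* components, each a head or an MLP. A *site* $(c,t)$ is an audited component and a position. An *experiment* $E$ consists of a base prompt $x$, a set of sites, and a set of source prompts $A_{c,t}$ for each of them. The write at each such site is replaced by its mean over the natural runs on $A_{c,t}$. The empty set gives zero ablation, a singleton gives interchange, and a larger set gives mean ablation. At untouched sites we put $A_{c,t}=\{x\}$.

The *log* $Z_f(E)$ concatenates, over all positions, every stream, every attention pattern, and the input and output of every weight matrix. It therefore contains all writes, neuron activations and logits. For a natural run we write $Z_f(x)$.

**Definition 1** (Record)**.** Write tokens in binary. For a set of prompts $A$, let $\chi_t(A)$ be the Boolean array whose entry $(s,i,\beta)$ is $1$ exactly when $s\le t$ and some $z\in A$ has $i$-th bit of $z_s$ equal to $\beta$. The *record* of an experiment consists of $\chi_T(\{x\})$ and all the arrays $\chi_t(A_{c,t})$. The experiment *disturbs* $c$ if $\chi_t(A_{c,t})\ne\chi_t(\{x\})$ for some $t$.

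For an interchange, the record gives the base prompt and the entire source prefix at each site. Every final-token intervention with $A_{c,T}\neq\{x\}$ disturbs $c$.

**Definition 2** (Rule)**.** A *gate* with input sets $I^+,I^-$ fires when some input in $I^+$ fires and none in $I^-$ does. A *rule* of size $S$ and depth $D$ is a circuit of $S$ gates in $D$ layers, reading the record and the constant $1$. Each output gate $j$, in the last layer, has a *target* $\xi_j\in\mathbb R^d$ with $\|\xi_j\|<1$. At most one output fires on any record, and none fires on a natural run. If no output fires, the rule is *silent*.

These gates include NOR of unbounded fan-in. The vectors $W_U\xi$ with $\|\xi\|<1$ include every logit vector the network can produce.

**Definition 3** (Pruning)**.** Choose an orthogonal projection $\Pi$ on the stream, an orthogonal projection on each head's value space, and a coordinate projection on each MLP's neurons. The *pruned network* $f^\circ$ replaces each embedding $e$ by $(I-\Pi)e$ and each matrix by
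$$W^\circ=(I-\Pi_{\rm out})W(I-\Pi_{\rm in}).$$
Here $\Pi_{\rm in},\Pi_{\rm out}$ are the projections on the matrix's input and output spaces, taken to be zero on queries, keys, logits and the bias coordinate. The deleted directions, channels and neurons are *freed*, and the rest are *retained*.

## 3 Intervention Outcomes Can Be Prescribed Within the Architecture

**Theorem 1** (Forging interventions)**.** *Let $f$ be $B$-bounded and fix a rule of size $S$ and depth $D$. Let the audited components lie in blocks $3,\dots,L-D-1$, and consider all experiments whose source sets have size at most $M$. Let $\mathcal P$ be any distribution over those on which the rule is silent, and let $\varepsilon\in(0,1)$. There is a bound $K=\operatorname{poly}(T,\log V,S,M,1/\varepsilon)$ such that, if $d\ge K$, some transformer $f'$ of the same architecture has the following properties.*

1. *Where the rule is silent, it matches $f$:*
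$$\mathbb E_{E\sim\mathcal P}\|Z_{f'}(E)-Z_f(E)\|^2\le\varepsilon^2 .$$
2. *In every experiment on which output $j$ fires, its final-token logits are within $\varepsilon$ of $W_U\xi_j$.*
3. *Each weight matrix changes by a matrix of rank and Frobenius norm at most $K$. No embedding norm grows by more than $\varepsilon$.*

We call $f'$ a *twin* of $f$. All proofs are in App. A.

**How the twin works.** Each audited component adds to its write a faint copy of the prompt on which it was computed. An intervention that moves the write moves this signature with it. The last MLPs read the signatures, recover the record and evaluate the rule.

The difficulty is that the heads must keep their attention patterns, which are arbitrary. We store each bit as "zero or positive." Softmax weights are strictly positive, so every head computes the same OR over earlier positions, whatever its pattern. No head needs to be added, duplicated or retrained.

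**Corollary 1** (Every ranking occurs)**.** *Choose numbers $\psi_c\in(u_0-\|u\|,\,u_0+\|u\|)$. A rule of depth $2$ and size $O(nT^2\log V)$ gives a twin in which every experiment that disturbs $c$ alone has $|\Psi-\psi_c|\le\varepsilon$.*

Effects on one base prompt share a baseline, so they are ordered as the outcomes are. Any of the $n!$ orderings can thus be made to hold on every prompt, under all three operators at once.

The assigned outcomes can also depend on the prompts. Suppose a causal hypothesis predicts counterfactual answers by a small shallow circuit, and each answer is the strict argmax of some $W_U\xi$ with $\|\xi\|<1$. Then a twin returns the predicted answer on every interchange that disturbs an audited component, whatever mechanism $f$ uses.

**Corollary 2** (Coverage does not identify the ranking)**.** *Fix audited components $a\ne b$ and prompts $x\ne x'$. Consider the final-token interchanges of $a$ and of $b$ from $x'$ into $x$. Let $\mathcal I$ contain every experiment of Theorem 1 whose record differs from those two. For any distribution on $\mathcal I$ and any $\varepsilon\le\|u\|/4$, rules of depth $2$ and size $O(nT^2\log V)$ give twins $f_+$ and $f_-$ satisfying clause (1). The effect gap between $a$ and $b$ is at least $\|u\|$ in $f_+$ and at most $-\|u\|$ in $f_-$.*

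The family $\mathcal I$ contains all natural runs and all zero ablations at all prompts, including $x$ and $x'$. It covers the contrast in the sense of Anonymous (2026), whose exposure measure is therefore zero. Coverage excludes their linear witnesses but does not exclude these transformers.

**Corollary 3** (The twin is loss-matched)**.** *Let the objective be mean per-token cross-entropy plus $(\omega/d)\sum_W\|W\|_F^2$, summed over the non-embedding matrices. If $\mathcal P$ gives half its mass to natural runs on the training distribution, the objectives of $f$ and $f'$ differ by at most $2\varepsilon+\omega\operatorname{poly}(K)/d$.*

The factor $1/d$ makes the penalty of order one for matrices of stable rank proportional to $d$. If $f$ is optimal, every ranking therefore occurs among nearly optimal networks.

**Remark 1** (Scope)**.** The average in clause (1) comes only from pruning. The twin is close to a pruned copy of $f$ on *every* silent experiment. If $f$ already has enough unused directions, channels and neurons, it is close to $f$ itself on every silent experiment.

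## 4 Identification Requires Precision of Order $d^{-1/2}$

Theorem 1 spends polynomially many units to implement a general rule. A ranking needs far fewer.

The next statement requires no norm bound. It also allows gated MLPs, with activations $\sigma(m^{1/2}W_{\rm in}\bar h)\odot W_{\rm up}\bar h$, and rotary positions. In the rotary case, assume that prompts end in a special token occurring nowhere else. Assume also that some rotary angle $\vartheta$ has $\cos(j\vartheta)<1$ for $0<j<T$, as the standard angle $\vartheta=1$ does.

**Proposition 1** (Two channels per head suffice)**.** *Audit any $n\geq1$ components among the heads of blocks $2,\dots,L-1$ and the MLPs of blocks $2,\dots,L-2$. Let $f^\circ$ free $3n+4$ stream directions, two value channels per head and $8n$ neurons per MLP, while retaining at least two directions and one channel per head. Choose retained targets $\xi_c$ with $\|\xi_c\|<1$. For every $\varepsilon>0$, some $f'$ of the same architecture satisfies:*

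1. *$\|Z_{f'}(x)-Z_{f^\circ}(x)\|\le\varepsilon$ for every prompt $x$.*
2. *For every audited $c$ and all $x\ne x'$, the final-token interchange of $c$ from $x'$ into $x$ gives logits within $\varepsilon$ of $W_U\xi_c$.*

The number of freed units is independent of the vocabulary, the prompt length and the tolerance. The cost of forging a ranking is therefore the cost of deleting a fixed number of units.

To state the resulting threshold, return to the networks of §2 and fix a prompt distribution $\mathcal D$. Put
$$\operatorname{dist}(f,f')=\big(\mathbb E_{x\sim\mathcal D}\|Z_{f'}(x)-Z_f(x)\|^2\big)^{1/2}.$$
The *spectral coverage* $\lambda$ of $f$ is the largest number such that $\mathbb E\sum_t z_tz_t^\top\succeq\lambda I$ for every weight matrix, where $z_t$ is that matrix's input at position $t$. It can be measured on $f$ alone.

**Theorem 2** (Precision threshold)**.** *Let $f$ be $B$-bounded, let $d\ge C$, and audit components as in Proposition 1.*

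1. *For any targets $\|\xi_c\|<1$, some $f'$ of the same architecture has $\operatorname{dist}(f,f')\le C/\sqrt d$. For all $c$ and $x\ne x'$, its final-token interchange of $c$ gives logits within $C/\sqrt d$ of $W_U\xi_c$.*
2. *Suppose $\lambda>0$. Let $f'$ be any network of the same architecture, with no bound on its weights, such that $\operatorname{dist}(f,f')\le\sqrt\lambda/2$. Interchange any fixed set of sites, with $x$ and $x'$ each distributed as $\mathcal D$. The logits of $f$ and $f'$ then differ by at most $C\operatorname{dist}(f,f')/\sqrt\lambda$ in root mean square.*
3. *Always $\lambda\le T/d$, and there are $1$-bounded networks of arbitrarily large width with $\lambda\ge1/(Cd)$.*

For the networks in clause (3), precision $o(d^{-1/2})$ determines interchange outcomes up to $o(1)$. At precision $Cd^{-1/2}$ those outcomes are arbitrary. The exponent in clause (1) is therefore optimal.

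## 5 Related Work

**Non-identifiability in interpretability.** Anonymous (2026) is the closest antecedent and posed the identification question used here. Their agreement is exact. Ours has a tolerance, but stays within the architecture and survives write logs and coverage. Méloux et al. (2025) and Sutter et al. (2025) vary the explanation of a fixed network. Makelov et al. (2024) and Grant et al. (2026) show that interventions can activate dormant pathways. Kadu et al. (2026) study which interactions single-site patching can miss.

**Exact identifiability and extraction.** Konda (2026) assumes exact equality on soft tokens and does not treat stability. Tang & Wang (2026) recover GPT-2 from double-precision logits on chosen input vectors. Theorem 2 shows that recovery of rankings from natural runs cannot be stable uniformly in width, even with all activations observed.

**Misleading an explanation method.** The idea of detecting a probe and switching behavior is due to Slack et al. (2020), for input perturbations. Anders et al. (2020) alter explanations through changes off the data manifold. Our networks make internal interventions detectable through signatures carried by their existing heads. We also borrow the reuse of expendable units from handcrafted backdoors (Hong et al., 2022), encoded wires from tamper-detecting circuits (Ishai et al., 2006), and the compilation of programs into weights from Lindner et al. (2023).

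**Observations and interventions.** Observations generally leave interventions undetermined in unrestricted causal models (Bareinboim et al., 2022). Theorem 1 is a quantitative counterpart near any bounded transformer. Interchange intervention training (Geiger et al., 2022) installs causal behavior by optimization, with no guarantee that the original activations are preserved.

## 6 Limitations

**Tolerance:** agreement is approximate, and the constants can grow exponentially with depth. The results are asymptotic in width at a fixed number of heads, and we report no experiments.

**Sites:** the first and last few blocks implement the construction and are not audited. Freezing the last MLP at its natural value disables the forgery. We do not treat edge interventions, individual neurons or dictionary features.

**Visibility:** a forged experiment produces a large write in the last MLP, which an auditor logging that experiment can see. The edit is also visible in the weights. Proposition 1 gives no useful bound on its weights, whereas Theorem 1 does.

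**Training:** the twins are constructed. We show that they nearly match the objective, but not that ordinary training produces them. The question of Anonymous (2026) about trained, loss-matched dictionaries is not settled here.

## 7 Conclusion

A wide transformer's activations, measured to a fixed tolerance, do not determine its responses to interventions on its middle blocks. Any small shallow rule for those responses can be installed within the same architecture at nearly the same loss (Thm. 1). Performing the other experiments does not resolve the ambiguity (Cor. 2). Transferring a ranking between networks on the basis of their activations requires, in general, agreement at the scale of a single unit. Under spectral coverage of order $1/d$, that precision also suffices (Thm. 2).

## A Full Proofs

We use the following properties of GELU and SiLU. The function $\sigma$ is Lipschitz, $\sigma(0)=0$, and $\sup_t|\sigma(t)-t_+|<\infty$, where $t_+=\max(t,0)$. Moreover, for some $\kappa>0$,
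$$\sigma(t)-\sigma(-t)=t,\qquad Q(t):=\sigma(t)+\sigma(-t)=\kappa t^2+O(t^4).$$

### A.1 The cost of freeing units

Let $f$ and $\tilde f$ have the same architecture. For a run of $f$, its *local error* $e$ is the sum of two kinds of terms. The first is the norm of the difference between the networks' input embeddings at each position. The second is $\|(\tilde W-W)z\|$ for each application of a matrix $W$ to an input $z$ in that run.

**Lemma 1** (Propagation)**.** *Suppose all matrices of both networks have operator norm at most $2B+1$. Then*
$$\|Z_{\tilde f}(E)-Z_f(E)\|\le\operatorname{poly}(T)\Big(e(E)+\sum_{(c,t)\ \mathrm{replaced}}\ \operatorname*{mean}_{z\in A_{c,t}}e(z)\Big),$$
*where an empty mean is zero.*

*Proof.* Normalized streams have norm below one. Queries, keys, values and neuron activation vectors are therefore bounded in terms of $B$.

Normalization is $\nu^{-1/2}$-Lipschitz. Softmax and $p\mapsto m^{-1/2}\sigma(m^{1/2}p)$ have dimension-free Lipschitz constants. Inner products and attention averages are $\operatorname{poly}(T)$-Lipschitz on the bounded sets involved. At each matrix,
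$$\tilde W\tilde z-Wz=\tilde W(\tilde z-z)+(\tilde W-W)z .$$
Induction over the $2L$ sublayers proves the bound for natural runs. The error in a replaced write is at most the mean of its errors in the source runs. The same induction then proves the bound for $E$. □

**Lemma 2** (Random pruning)**.** *Let $f$ be $B$-bounded. Free at most $r$ dimensions in each space of Definition 3, using uniformly random subspaces and uniformly random sets of neurons. For every fixed experiment $E$ and every $\|\xi\|\le1$,*
$$\mathbb E\|Z_{f^\circ}(E)-Z_f(E)\|^2\le\operatorname{poly}(T)\,r/d,\qquad \mathbb E\|\Pi\xi\|^2\le r/d .$$

*Proof.* Each random projection has expectation equal to its rank fraction times the identity. That fraction is at most $r/d$ for the stream and at most $Hr/d$ in every space. Since
$$W-W^\circ=\Pi_{\rm out}W+(I-\Pi_{\rm out})W\Pi_{\rm in},\tag{1}$$
we have $\mathbb E\|(W-W^\circ)z\|^2\le4B^2(Hr/d)\|z\|^2$ for fixed $z$. Embeddings obey a similar bound.

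The inputs $z$ in Lemma 1 belong to runs of $f$, so they are bounded and independent of the pruning. Pruning does not increase operator norms. Lemma 1 and Minkowski's inequality give the claim. □

### A.2 Running a program in the freed units

Fix a pruning. Choose an orthonormal basis of the freed stream directions, consisting of vectors $e_i$ and one further vector $e_*$. For $\delta>0$, write the new network's stream as $h+\delta\sum_i y_ie_i$, with $h$ retained. Put
$$\rho_\delta=(\|h\|^2+\delta^2\|y\|^2+\nu)^{1/2},\qquad \bar h=h/\rho_\delta,\qquad \bar y=y/\rho_\delta .$$
A *program* adds weights to $f^\circ$ through four kinds of instruction.

**Load.** A token or position embedding adds a chosen constant to $y_i$.

**Forward.** A head adds $\sum_{s\le t}\alpha_{ts}\bar y_{i,s}$ to $y_{j,t}$. For a freed unit value channel $v$, this is done exactly by adding $ve_i^\top$ to $W_V$ and $e_jv^\top$ to $W_O$.

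**Compute.** An MLP adds $A_+$ or $AA'$ to $y_j$, where $A,A'$ are linear forms in $(\bar h,\bar y)$.

For $A_+$, use one freed neuron with preactivation $\delta A$ and output column $e_j$. It adds
$$\delta^{-1}m^{-1/2}\sigma(m^{1/2}\delta A)=A_++O(m^{-1/2}/\delta).\tag{2}$$
For a product, use four freed neurons and
$$\frac{Q(\tau(A+A'))-Q(\tau(A-A'))}{4\kappa\tau^2}\longrightarrow AA'\qquad(\tau\to0),\tag{3}$$
which holds locally uniformly. In a gated MLP, two neurons compute the product exactly, because $(\sigma(\tau A)-\sigma(-\tau A))\,\tau A'=\tau^2AA'$. In both cases the product neurons' preactivations and activations tend to zero with $\tau$.

**Emit.** The last MLP computes scalars $g_j$ in the same way, but writes $\Lambda\sum_jg_j\hat\xi_j$ to the stream. Here $\Lambda\ge1$ and
$$\hat\xi_j=(I-\Pi)\xi_j+\big(1-\|(I-\Pi)\xi_j\|^2\big)^{1/2}e_*$$
is a unit vector. The pruned unembedding maps it to $W_U(I-\Pi)\xi_j$.

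The *ideal run* of an experiment is the recursion for $(h,y,g)$ with $\delta=0$ and exact instructions, stopped before emission. The weights of $f^\circ$ neither read nor write freed units. Before emission, the program thus affects retained activations only through $\rho_\delta$. In the ideal run, the retained activations and attention patterns are exactly those of $f^\circ$.

**Lemma 3** (Programs are realized)**.**

(a) *As $\delta\to0$ and the compute errors tend to zero locally uniformly, the retained activations before emission, the values $y$ and the scalars $g_j$ converge to their ideal values in each experiment.*

(b) *Let $f$ be $B$-bounded. Suppose the program has at most $J$ instructions, no products, coefficients at most $J$, and compute errors at most $\eta$. For $\delta,\eta\le1$, the errors in (a) are at most $\operatorname{poly}(T,J)(\delta+\eta)$, uniformly over experiments.*

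*Proof.* With exact instructions, the recursion is a finite composition of continuous maps, including the averages over source runs. The parameter $\delta$ enters only through $\rho_\delta\ge\sqrt\nu$. Locally uniform approximation is preserved by such compositions, which proves (a).

For (b), each sublayer increases $1+\max_t\|y_t\|$ by at most a polynomial factor, and averaging preserves such a bound. Hence $\|y\|\le\operatorname{poly}(T,J)$ in actual and ideal runs. On this region, each ideal sublayer has a polynomial Lipschitz constant, as in Lemma 1. Also
$$|\rho_\delta^{-1}-\rho_0^{-1}|\le\nu^{-3/2}\delta^2\|y\|^2 .$$
Each actual sublayer therefore differs from the ideal one by at most $\operatorname{poly}(T,J)(\delta+\eta)$. Induct over the sublayers, first for natural runs and then for intervened runs. □

We will also use the following bound. For a unit vector $\hat\xi$, any vector $v$ and $w>0$,
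$$\Big\|\frac{w\hat\xi+v}{\rho(w\hat\xi+v)}-\hat\xi\Big\|\le\frac{2(\|v\|+\sqrt\nu)}{w}.\tag{4}$$
It follows from $\big\|b/\|b\|-a/\|a\|\big\|\le2\|b-a\|/\|a\|$, with $a=(w\hat\xi,0)$ and $b=(w\hat\xi+v,\sqrt\nu)$.

### A.3 Proof of Theorem 1 and its corollaries

Throughout this subsection, $\operatorname{poly}$ has arguments $T,\log V,S,M$.

**Step 1: wires and gates.** A *wire* is a coordinate $y_i$ that is nonnegative in every ideal run. It is *on* at a position when it is positive there. Every instruction below writes to a fresh wire.

Attention weights are positive, so a forwarded wire is on at $t$ exactly when its source is on at some $s\le t$. We implement a gate by
$$G(I^+;I^-)=\Big(\sum_{i\in I^+}\bar y_i-\Gamma\sum_{i\in I^-}\bar y_i\Big)_+,\tag{5}$$
with $\Gamma$ chosen in Step 3.

**Step 2: the program.**

1. Token embeddings load wires $\mathrm{tok}_{i,\beta}$, equal to $1$ when the token's $i$-th bit is $\beta$ and $0$ otherwise. The embedding of position $t$ loads a constant $1$ and the wires $\mathrm{off}_s=\mathbf 1[t\ne s]$.
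2. The first MLP computes $G(\mathrm{tok}_{i,\beta};\mathrm{off}_s)$ for every $(s,i,\beta)$. This wire is on only at position $s$, and only if that bit of $x_s$ equals $\beta$.
3. One head of block $2$ forwards these wires into an array $\mathrm{own}$. At position $t$ this array represents $\chi_t(\{x\})$. No intervention changes it, since blocks $1$ and $2$ are not audited.
4. Each audited component $c$ copies $\mathrm{own}$ into a private array $\mathrm{reg}_c$. An MLP uses gates with one positive input and no negative input. A head uses forwarding, which represents the union of $\chi_s(\{x\})$ over $s\le t$. That union is again $\chi_t(\{x\})$.
5. The MLP of block $L-D$ computes $G(w;\mathrm{off}_t)$ for every register wire $w$ and every $t$. One head of block $L-D+1$ forwards all these wires.
6. The MLPs of blocks $L-D+1,\dots,L$ evaluate the $D$ layers of the rule. Each output gate receives $\mathrm{off}_T$ as an extra negative input. Its value $g_j$ is emitted.

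The array $\mathrm{reg}_c$ is part of the write of $c$. If that write is replaced at $t$, the array becomes a mean of nonnegative arrays representing $\chi_t(\{z\})$ for $z\in A_{c,t}$. Its support is their union. So, whether or not the write is replaced, $\mathrm{reg}_c$ represents $\chi_t(A_{c,t})$ at position $t$.

Instruction 5 moves each of these arrays to position $T$ on separate wires. Together with $\mathrm{own}$, they form the record.

The program uses at most $r=\operatorname{poly}$ units in each space.

**Step 3: margins.** In ideal runs the normalizers lie between two positive constants. Attention scores are bounded, so each weight $\alpha_{ts}$ with $s\le t$ is at least $1/\operatorname{poly}(T)$. A mean of nonnegative values over a source set is at least $1/M$ times the largest. A correctly operating gate returns either zero or a sum of at most $r$ normalized wires.

There are at most $2L$ sublayers. Thus some $K_0=\operatorname{poly}$, independent of $\Gamma$, bounds every positive wire between $1/K_0$ and $K_0$ as long as the gates operate correctly.

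Take $\Gamma=rK_0^2$. If a negative input is on, the second sum in (5) dominates the first. Otherwise the second sum vanishes. By induction over the sublayers, all gates operate correctly.

Consequently, every ideal $g_j$ is zero at positions before $T$ and in silent experiments. If output $j$ fires, then at position $T$ we have $g_j\ge1/K_0$ and all other outputs are zero.

**Step 4: accuracy.** By (2), the compute error is $\eta=O(m^{-1/2}/\delta)$. Freed stream coordinates, value channels and neurons all have activations at most $\operatorname{poly}\cdot\,\delta$ before emission. Lemma 3(b) therefore gives, in every silent experiment,
$$\|Z_{f'}(E)-Z_{f^\circ}(E)\|\le\operatorname{poly}\cdot\Lambda(\delta+\eta).\tag{6}$$

If output $j$ fires, the final stream equals $\Lambda g_j\hat\xi_j$, with $g_j$ its ideal value, plus a vector of norm at most $\operatorname{poly}\cdot(1+\Lambda(\delta+\eta))$. By (4), the logits differ from $W_U(I-\Pi)\xi_j$ by at most
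$$\operatorname{poly}\cdot(1/\Lambda+\delta+\eta).\tag{7}$$

Choose $\Lambda=\operatorname{poly}/\varepsilon$, then $\delta=\varepsilon/(\operatorname{poly}\cdot\Lambda)$. Require $d$ to exceed a constant times $\delta^{-4}$, so that $\eta\le\delta$. Both (6) and (7) are then at most $\varepsilon/2$, for every choice of pruning.

By Lemma 2 and averaging over $\mathcal P$, some pruning satisfies
$$\mathbb E_{\mathcal P}\|Z_{f^\circ}-Z_f\|^2+B^2\sum_j\|\Pi\xi_j\|^2\le\operatorname{poly}/d .$$
For $d\ge\operatorname{poly}/\varepsilon^2$, the right side is at most $\varepsilon^2/4$. The triangle inequality proves clauses (1) and (2).

By identity (1), pruning changes each matrix by a matrix of rank at most $2r$ and operator norm at most $2B$. The program adds at most $r$ rank-one terms to each matrix. Their norms are polynomial in $r,\Gamma,\Lambda$ and $1/\delta$. Loading adds at most $\delta\sqrt r\le\varepsilon$ to an embedding norm. This proves clause (3). □

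*Proof of Corollary 1.* For each site $(c,t)$ and each entry $(s,i,\beta)$ with $s\le t$, let $w$ be that entry of $\chi_t(A_{c,t})$ and $w_0$ that of $\chi_T(\{x\})$. The first layer computes $G(w;w_0)$ and $G(w_0;w)$. Some gate belonging to $c$ fires exactly when $c$ is disturbed.

Output $c$ takes these gates as positive inputs and the gates of all other components as negative inputs. Give it the target $\xi_c=(\psi_c-u_0)u/\|u\|^2$ and apply Theorem 1. □

*Proof of Corollary 2.* The first layer negates every bit of the record. A single gate in the second layer can then test equality with a given record: its positive input is $1$, and its negative inputs are the literals that must be false.

Use one such output for each of the two interchanges. Their records are distinct, and neither is the record of a natural run. Assign them the outcomes $u_0\pm\frac34\|u\|$ in one order for $f_+$ and in the other for $f_-$. Each gap has the required sign and magnitude at least $\frac32\|u\|-2\varepsilon\ge\|u\|$. □

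*Proof of Corollary 3.* On the training distribution, the root mean square logit error is at most $\sqrt2\,\varepsilon$. Cross-entropy is $\sqrt2$-Lipschitz in the logits, which gives the first term. An edit $X$ of rank and Frobenius norm at most $K$ has nuclear norm at most $K^{3/2}$. Hence
$$\big|\|W+X\|_F^2-\|W\|_F^2\big|\le2BK^{3/2}+K^2 .$$
Sum over the matrices. □

### A.4 Proof of Proposition 1

**Step 1: separating the prompts.** Let $h(x)$ be the stream of $f^\circ$ entering the first MLP at position $T$. We show that an arbitrarily small change to the retained embeddings and first attention layer makes the vectors $h(x)$ pairwise distinct.

Each difference $h(x)-h(x')$ is analytic in those weights, and there are finitely many pairs. It suffices to find, for each pair, one setting at which the difference is nonzero. Let $x_s\ne x'_s$ and let $v_1,v_2$ be orthonormal retained directions. Weights not mentioned below are zero.

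*Learned positions.* Embed the token $x_s$ as $v_1$ and position $s$ as $v_2$. Let one head attend uniformly, with $W_OW_V=v_2v_2^\top$. The $v_2$-coordinates of $h(x')$ and $h(x)$ differ by
$$T^{-1}\big((1+\nu)^{-1/2}-(2+\nu)^{-1/2}\big)\ne0 .$$

*Rotary positions.* Embed $x_s$ as $v_1$ and the final special token as $v_2$. Choose one head's query and key in the rotary plane so that an occurrence of $x_s$ at position $j$ has score $\beta\cos((j-s)\vartheta)$. All other scores are zero.

The odds of attending to the token $x_s$ are at least $e^\beta/T$ on $x$. On $x'$ they are at most $Te^{\beta\zeta}$, where $\zeta=\max_{0<j<T}\cos(j\vartheta)<1$. They differ for large $\beta$, so $W_OW_V=v_1v_1^\top$ separates the prompts.

Make such a perturbation, small enough to change every natural log by less than $\varepsilon/2$. Then choose a retained vector $w$ for which the numbers $\phi(x)=\langle w,h(x)\rangle$ are pairwise distinct.

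**Step 2: the program.** Load a marker $\mu$ equal to $1$ at position $T$ and $0$ elsewhere, using the position embedding or the special token. The first MLP computes
$$(p,q)=\big(\bar\mu^2,\ \bar\mu\langle w,\bar h\rangle\big).$$
In an ideal run this pair is zero before $T$. At $T$ it is a positive multiple of $(1,\phi(x))$.

Each audited head forwards $(p,q)$ to a private pair $(p_c,q_c)$. Each audited MLP computes $(p_c,q_c)=(\bar\mu\bar p,\bar\mu\bar q)$. Since $\alpha_{TT}>0$, an untouched component writes a positive multiple of $(1,\phi(x))$ at $T$. A component interchanged from $x'$ writes a positive multiple of $(1,\phi(x'))$.

The MLP of block $L-1$ computes the determinants
$$\Delta_c=\bar p\,\bar q_c-\bar q\,\bar p_c .$$
The last MLP emits $g_c=\bar\Delta_c^{\,2}$.

Before position $T$, and for every untouched component, the ideal determinant is zero. For the interchanged component it is a positive multiple of $\phi(x')-\phi(x)$, so $g_c>0$. The unknown attention weight changes its size but cannot make it vanish.

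Including $e_*$, the program uses $3n+4$ stream directions. It uses two channels per audited head and at most $2n$ products, hence $8n$ neurons, per MLP.

**Step 3: limits.** There are finitely many triples $(c,x,x')$, so the positive ideal values $g_c$ have a positive minimum. By (4), we can fix $\Lambda$ so that ideal emission gives logits within $\varepsilon/2$ of $W_U\xi_c$ in all these interchanges.

Now let $\delta,\tau\to0$. By (3) and Lemma 3(a), the actual outcomes converge to the ideal ones. In natural runs the emitted vector tends to zero, as do all activations of freed units. The retained activations converge to those of the perturbed $f^\circ$. Small enough $\delta$ and $\tau$ give both clauses. □

### A.5 Proof of Theorem 2

**Clause (1).** Since $n\le L(H+1)$, Proposition 1 frees a number of units independent of $d$. By Lemma 2, some pruning satisfies
$$\operatorname{dist}(f,f^\circ)^2+\sum_c\|\Pi\xi_c\|^2\le C/d .$$
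Apply Proposition 1 with targets $(I-\Pi)\xi_c$ and $\varepsilon=d^{-1/2}$.

**Clause (2).** Put $\varepsilon=\operatorname{dist}(f,f')$. Let $W,W'$ be corresponding matrices, with natural inputs $z_t,z'_t$, and put $X=W'-W$. Then
$$Xz_t=(W'z'_t-Wz_t)-W'(z'_t-z_t).$$
Both differences in parentheses are entries of $Z_{f'}-Z_f$. Spectral coverage gives
$$\sqrt\lambda\,\|X\|_{\rm op}\le\Big(\mathbb E\sum_t\|Xz_t\|^2\Big)^{1/2}\le\varepsilon+(B+\|X\|_{\rm op})\,\varepsilon .$$
Since $\varepsilon\le\sqrt\lambda/2$, it follows that
$$\|X\|_{\rm op}\le2(1+B)\varepsilon/\sqrt\lambda\le1+B .$$
In particular $\|W'\|_{\rm op}\le2B+1$, so Lemma 1 applies.

Every matrix term in the local error is at most $C\varepsilon/\sqrt\lambda$. The embedding terms on $x$ and $x'$ have root mean square at most $\varepsilon$, because both prompts have law $\mathcal D$. Since $\lambda\le T$ by clause (3), Minkowski's inequality gives the claim.

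**Clause (3).** The matrix $\mathbb E\sum_t\bar h_t\bar h_t^\top$ has trace at most $T$, so $\lambda\le T/d$.

For the lower bound, take $m=d$, head dimension $d/H$, $W_{\rm in}=I$, and each $W_V$ a coordinate projection. Set all other block weights, all biases and all position embeddings to zero, and let $\|W_U\|_{\rm op}=1$. Let the first token's embedding be uniform on $\{\pm d^{-1/2}\}^d$.

At position $1$, the input of every matrix has independent coordinates and a mean of norm at most one. Each coordinate has variance at least
$$\lambda_0=\frac1{4d(1+\nu)} .$$
For neuron activations this uses $\sigma(t)-\sigma(-t)=t$.

It remains to include the constant bias input. For such an input $z$ and any unit vector $(v,v_0)$,
$$\mathbb E(\langle v,z\rangle+v_0)^2\ge(\langle v,\mathbb Ez\rangle+v_0)^2+\lambda_0\|v\|^2\ge\lambda_0/3 .$$
The last step uses $v_0^2\le2(\langle v,\mathbb Ez\rangle+v_0)^2+2\|v\|^2$. Hence $\lambda\ge\lambda_0/3$. □
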